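# Near-Optimal Dynamic Regret for Gray-Box Feedback Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an inaccurate model helps in optimizing a nonlinear system online. He, Muehlebach, Bolognani, and Dörfler (2024) combine approximate sensitivities with model-free updates and obtain the dynamic regret $\mathcal O(p^{2/3}T^{3/4}(1+C_T))$, where $p$ is the input dimension, $T$ is the horizon, and $C_T$ is the path length of the optimal points. We design a controller that, given $C\ge C_T$ and bounds on the model errors with sum $E_T$, incurs

$$\tilde{\mathcal O}\Big(p^{3/2}\sqrt{T(1+C)}+p\min\big\{(E_TCT)^{1/3},\;C^{2/5}T^{3/5}\big\}\Big).$$

Thus the cumulative model error enters through its cube root. For fixed $p$ and $E_T\ge\sqrt{T(1+C)}$, we prove a lower bound that matches up to logarithms. In particular, if the path length is bounded and the error at time $k$ is of order $k^{-\theta}$ with $1/5<\theta<1/2$, our controller is polynomially better in the worst case than every model-free controller and every controller driven only by the inexact gradients.

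## 1. Introduction

A controller that steers a physical system toward a moving optimum often has two sources of information. An approximate model provides a descent direction, which is biased. Measurements provide the true cost, but extracting a direction from them requires exploration, which degrades performance. We ask what the two sources achieve together that neither achieves alone.

### 1.1. Related Work

**Model-based feedback optimization** runs a gradient method in closed loop with the system (Hauswirth et al., 2024). With a path-length budget $C$ and cumulative gradient error $E_T$, the analysis of Zinkevich (2003) gives the dynamic regret $\mathcal O(\sqrt{T(1+C)}+E_T)$. See also Bedi et al. (2018) for tracking with inexact gradients.

**Model-free methods** correspond to bandit convex optimization (Flaxman et al., 2005). Zhao et al. (2021) obtain dynamic regret of order $T^{3/4}(1+C_T)^{1/2}$. For a known budget, Liu et al. (2025) obtain the rate $p^{5/3}C^{1/3}T^{2/3}$ with an algorithm that does not run in polynomial time. Bakhtiari et al. (2026) achieve the static regret $\tilde{\mathcal O}(p^{3/2}\sqrt T)$. Restarting their algorithm periodically gives

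$$\tilde{\mathcal O}\big(p^{3/2}\sqrt T+p\,C^{1/3}T^{2/3}\big),\tag{1}$$

which is the best earlier model-free guarantee we know for our setting.

We borrow several ideas from this literature. Restarting once the accumulated regret is negative goes back to Hazan & Li (2016) and Bubeck et al. (2017). Shrinking the exploration covariance according to curvature, and paying for exploration with a log-determinant, is used by Lattimore & György (2023), Fokkema et al. (2024), and Bakhtiari et al. (2026). Our Lemma 4.1 is a relative of the regret-switching lemma in the last of these works.

**Gray-box methods.** The closest work is He et al. (2024), who mix an inexact gradient and a one-point estimate with a vanishing scalar weight. Wang et al. (2026) study gradient predictions. They obtain gains with two evaluations per round and an $\Omega(\sqrt T)$ barrier with one. Ryabchenko et al. (2026) use directional hints for a fixed nonconvex objective with several evaluations per iteration. None of these results gives a one-evaluation rate that is polynomially better in $T$ than both (1) and the model-based bound.

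### 1.2. Motivations and Contributions

In Theorem 4.2 of He et al. (2024), the weight on the model is chosen so that model errors do not spoil the rate $T^{3/4}$. A better model does not improve that rate. This leaves open what the optimal regret is, and whether combining the two sources can beat choosing the better one. Our contributions are as follows.

- We design a controller whose combination coefficient is a matrix learned online. It moves weight to the model in directions where curvature makes exploration expensive.
- We prove the bound in the abstract, both for the candidate solutions and for the applied inputs. Without knowledge of $C_T$, it replaces the exponent $3/4$ of He et al. by $\min\{3/5,(2-\theta)/3\}$ for errors of order $k^{-\theta}$, $0\le\theta\le1/2$.
- We show that these exponents are optimal, and we separate gray-box control from both pure approaches.

Section 2 states the problem, and Section 3 describes the controller. Sections 4 and 5 give the upper and lower bounds. Section 6 concludes, and the appendix contains the proofs.

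## 2. Problem Formulation

We adopt the setting of He et al. (2024). A system has the steady-state map $y=h(u,d)$, with input $u\in\mathbb R^p$, output $y$, and unknown disturbance $d$. The problem at time $k=1,\dots,T$ is

$$\min_{u\in\mathcal U}\ \tilde\Phi_k(u)\triangleq\Phi_k(u,h(u,d_k)).\tag{2}$$

The objectives $\Phi_k$ and the disturbances $d_k$ are arbitrary but fixed in advance. Let $\mathbb B$ and $\mathbb S$ be the unit ball and the unit sphere in $\mathbb R^p$, and let $\mathcal U_\tau=\mathcal U+\tau\mathbb B$.

**Assumption 2.1.** The set $\mathcal U$ is compact and convex, with diameter at most $1$.

**Assumption 2.2.** The maps $\Phi_k$ and $h(\cdot,d_k)$ are differentiable. For some $\tau\in(0,1]$, every $\tilde\Phi_k$ is convex, $1$-Lipschitz, $1$-smooth, and bounded in absolute value by $1$ on $\mathcal U_\tau$.

These are the assumptions of He et al. after rescaling the input and the objective. We take the constants needed for this rescaling to be known.

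At time $k$, the controller selects a candidate solution $w_k\in\mathcal U$ and applies one input $u_k\in\mathcal U_\tau$. It then receives $y_k$, the objective $\Phi_k$, and an approximation $\hat H_k$ of the sensitivity $H_k=\nabla_uh(u_k,d_k)$. The approximation may depend on $u_k$ and on the past. The resulting inexact gradient is

$$\phi_k=\mathrm{Proj}_{\mathbb B}\big(\nabla_u\Phi_k(u_k,y_k)+\hat H_k^\top\nabla_y\Phi_k(u_k,y_k)\big).$$

**Assumption 2.3.** Numbers $\epsilon_k\in[0,2]$ are known such that $\|\phi_k-\nabla\tilde\Phi_k(u_k)\|\le\epsilon_k$. We write $E_T=\sum_{k=1}^T\epsilon_k$.

If $\Phi_k$ is $M_\Phi$-Lipschitz in $y$ and $\|\hat H_k-H_k\|\le\bar\epsilon(k+1)^{-\theta}$, we can take $\epsilon_k=\min\{2,M_\Phi\bar\epsilon(k+1)^{-\theta}\}$. With $\theta\ge0$, this covers all three accuracy conditions of He et al.

For optimal points $u_k^*$ of (2), define

$$C_T=\sum_{k=2}^T\|u_k^*-u_{k-1}^*\|,\qquad \mathrm{Reg}^d_T=\sum_{k=1}^T\big(\mathbb E[\tilde\Phi_k(w_k)]-\tilde\Phi_k(u_k^*)\big).$$

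For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\mathrm{tr}(X^\top Y)$. We write $\|x\|_M^2=x^\top Mx$. The symbols $\mathbb E_{\mathbb B}$ and $\mathbb E_{\mathbb S}$ denote averages over $v$ uniform on $\mathbb B$ and on $\mathbb S$.

## 3. Design of the Gray-Box Controller

The controller has a step size $\eta>0$ and a length scale $\delta\in[1/T,1]$. It also uses the constants

$$\ell=2\ln(33pT),\qquad\lambda=\sqrt{p/\ell},\qquad\sigma=\frac{\tau}{128\sqrt p\,\ell^{3/2}},\qquad\Gamma=\frac p\sigma.$$

Its state consists of the candidate solution $w_k$, an anchor $c_k\in\mathbb R^p$, and an exploration matrix $A_k\in\mathbb R^{p\times p}$. Initially, $c_1=w_1\in\mathcal U$ and $A_1=32I$. Let

$$\Sigma_k=A_kA_k^\top+\delta^2I.$$

At time $k$, a fair coin decides whether $v_k$ is drawn uniformly from $\mathbb S$ or from $\mathbb B$. The controller forms the point $x_k=w_k+\sigma A_kv_k$. It obtains a value signal $\hat\Phi_k$ and a gradient signal $\hat\phi_k$ for this point, as specified below, and sets

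$$(s_k,S_k)=\begin{cases}\big(2\Gamma\hat\Phi_kA_kv_k,\ \ s_kv_k^\top\big)&\text{in a sphere round},\\[2pt]\big(2\delta^2\hat\phi_k,\ \ s_kv_k^\top-\tfrac2\sigma\hat\Phi_kA_k\big)&\text{in a ball round}.\end{cases}\tag{3}$$

The update rules are

$$A^+=A_k-\eta\lambda S_k,\qquad\Sigma^+=A^+(A^+)^\top+\delta^2I,\tag{4a}$$

$$c^+=c_k+\eta\lambda A_kS_k^\top\Sigma_k^{-1}(w_k-c_k),\tag{4b}$$

$$\tilde w=c^++\Sigma^+\Sigma_k^{-1}(w_k-c_k-\eta s_k),\tag{4c}$$

$$w_{k+1}=\arg\min_{w\in\mathcal U}\|w-\tilde w\|_{(\Sigma^+)^{-1}}.\tag{4d}$$

The controller then *resets* if

$$\|w_{k+1}-c^+\|_{(\Sigma^+)^{-1}}>\tfrac12\qquad\text{or}\qquad\|A^+\|_F>64\sqrt p.\tag{5}$$

If neither holds, it resets with probability

$$\beta_k=600\eta^2\Gamma^2+8\eta\delta\epsilon_k',$$

where $\epsilon'_k$ bounds the bias of $\hat\phi_k$. A reset sets $(c_{k+1},A_{k+1})=(w_{k+1},32I)$. Without a reset, $(c_{k+1},A_{k+1})=(c^+,A^+)$.

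Each iteration needs $\mathcal O(p^3)$ arithmetic operations and one projection. By (5), we always have $\|\sigma A_kv_k\|\le64\sigma\sqrt p\le\tau/2$.

**Case 1: Informative Sensitivities**

Apply $u_k=x_k$, and set

$$\hat\Phi_k=\Phi_k(u_k,y_k),\qquad\hat\phi_k=\phi_k,\qquad\epsilon_k'=\epsilon_k.$$

**Case 2: Uninformative Sensitivities**

When the model is too coarse, a second perturbation replaces it. An independent fair coin decides whether $v_k'$ is uniform on $\mathbb B$ or on $\mathbb S$. Apply $u_k=x_k+\sigma\delta v_k'$, set $\epsilon'_k=0$, and let

$$(\hat\Phi_k,\hat\phi_k)=\begin{cases}\big(\Phi_k(u_k,y_k),\ 0\big)&\text{if }v_k'\text{ is drawn from }\mathbb B,\\[2pt]\big(0,\ \tfrac\Gamma\delta\Phi_k(u_k,y_k)v_k'\big)&\text{if }v_k'\text{ is drawn from }\mathbb S.\end{cases}$$

*Remark 3.1.* Let $\alpha_k=\delta^2\Sigma_k^{-1}$, so that $0\prec\alpha_k\preceq I$. In Case 1, the mean of $\Sigma_k^{-1}s_k$ is $I-\alpha_k$ times an averaged true gradient, plus $\alpha_k$ times an averaged inexact gradient (see (16)). Thus $\alpha_k$ is a matrix version of the combination coefficient of He et al. Curvature shrinks $A_k$, and the model takes over in directions where $A_k$ has fallen below $\delta$. Informally, the model only has to resolve distances of order $\delta$, so its error costs $\delta\epsilon_k$ instead of $\epsilon_k$.

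## 4. Performance Certificates

We treat both cases through one condition. Call a function $f$ on $\mathcal U_{\tau/2}$ *admissible* if it is convex and comes with a measurable choice of subgradients $\nabla f$ of norm at most $1$. We say that the signals *represent* admissible functions $f_k$ if, conditionally on the past, the first coin, and $v_k$,

$$\begin{gathered}|\hat\Phi_k|\le1,\qquad\mathbb E\hat\Phi_k=f_k(x_k),\qquad\|\mathbb E\hat\phi_k-\nabla f_k(x_k)\|\le\epsilon'_k\le2,\\ \|\hat\phi_k\|\le\frac\Gamma\delta,\qquad\mathbb E[\hat\phi_k\hat\phi_k^\top]\preceq\frac{\Gamma^2}{p\delta^2}I.\end{gathered}\tag{6}$$

The first lemma bounds the regret of a single round. Its negative term is available however far the comparator lies from the exploration region.

**Lemma 4.1.** *Let $f$ be admissible, $w,u\in\mathcal U$, and $\|A\|_F\le64\sqrt p$. Write $x=w+\sigma Av$, and define*

$$g=\mathbb E_{\mathbb B}[\nabla f(x)],\qquad J=\mathbb E_{\mathbb B}[\nabla f(x)v^\top].$$

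*Then $A^\top J$ is symmetric and positive semidefinite, and*

$$\tfrac12\big(\mathbb E_{\mathbb B}f(x)+\mathbb E_{\mathbb S}f(x)\big)-f(u)\le\langle g,w-u\rangle+3\sigma\langle J,A\rangle-\lambda\|J^\top(u-w)\|+\frac1T.$$

*Proof.* See Appendix A.1. □

The second lemma shows how $\delta$ trades tracking against model error.

**Lemma 4.2.** *Let Assumption 2.1 and (6) hold, and let $\eta\Gamma\le1/(128\sqrt p)$. For every fixed sequence $\bar u_1,\dots,\bar u_T\in\mathcal U$ with path length $P$,*

$$\sum_{k=1}^T\big(\mathbb Ef_k(x_k)-f_k(\bar u_k)\big)\le\frac1\eta\Big(\frac18+\frac{3P}{2\delta}\Big)+600\eta\Gamma^2T+8\delta\sum_{k=1}^T\epsilon_k'+1.\tag{7}$$

*Proof.* See Appendix A.2. □

We tune the controller with a number $C>0$. Let $\delta$ be the point of $[1/T,1]$ nearest to

$$\delta^*=\Big(\frac{\Gamma^2CT}{E_T^2}\Big)^{1/3}\ \text{ in Case 1},\qquad\delta^*=\Big(\frac{\Gamma^2C}{\sigma^4T}\Big)^{1/5}\ \text{ in Case 2},\tag{8}$$

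with $\delta=1$ if $E_T=0$ in Case 1. Set

$$\eta=\frac1\Gamma\min\Big\{\sqrt{\frac{1+C/\delta}T},\ \frac1{128\sqrt p}\Big\}.\tag{9}$$

In our upper bounds, $\tilde{\mathcal O}$ hides only an absolute constant times $\ell^{3/2}/\tau$.

**Theorem 4.3.** *Let Assumptions 2.1–2.3 hold, and fix $C>0$. Use Case 1 if $E_T\le C^{1/5}T^{4/5}$ and Case 2 otherwise, with the parameters (8) and (9). Then*

$$\mathrm{Reg}_T^d\le\max\Big\{1,\frac{C_T}C\Big\}\cdot\tilde{\mathcal O}\Big(p^{3/2}\sqrt{T(1+C)}+p\min\big\{(E_TCT)^{1/3},\ C^{2/5}T^{3/5}\big\}\Big).\tag{10}$$

*The same bound holds with the inputs $u_k$ in place of $w_k$. It also holds against any fixed comparator sequence in $\mathcal U$, with $C_T$ replaced by its path length. Case 1 achieves (10) with the first entry of the minimum for every $E_T$, and it does not need smoothness.*

*Proof.* See Appendix A.3. □

We first compare (10) with the theorem of He et al., which does not assume that $C_T$ is known. Take $C=1$ and $\epsilon_k=\mathcal O(k^{-\theta})$ with $0\le\theta\le1/2$. For fixed $p$, we obtain

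$$\mathrm{Reg}_T^d=\tilde{\mathcal O}\big(T^{\min\{3/5,\,(2-\theta)/3\}}(1+C_T)\big)$$

instead of $\mathcal O(T^{3/4}(1+C_T))$. Our dependence on $p$ is larger, and the improvement persists up to $p\approx T^{3/10}$.

Next, let $C\ge C_T$. The bound (1) is nontrivial only if $p^3C\le T$, and then $p^{3/2}\sqrt{TC}\le pC^{1/3}T^{2/3}$. In this range, (10) is never worse than (1) up to logarithms. It reduces the term $pC^{1/3}T^{2/3}$ by the factor $(E_T/T)^{1/3}$, down to the floor $p^{3/2}\sqrt{TC}$. We do not claim the static rate $p^{3/2}\sqrt T$ as new.

*Remark 4.4.* If the decay exponent $\theta$ is known but the constant in front is not, that constant can be replaced by $\ln T$. This is valid for all large $T$ and costs one more logarithmic factor.

Like the controller of He et al., ours may apply inputs slightly outside $\mathcal U$, whereas the algorithms behind (1) do not. The cube-root dependence on $E_T$ does not rely on this freedom.

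**Corollary 4.5.** *Let Assumptions 2.1–2.3 hold, let $C>0$ satisfy $C\ge C_T$, and let $\mathcal U$ contain a known ball of radius $r_0$. A variant of Case 1 applies only inputs $u_k\in\mathcal U$ and satisfies*

$$\sum_{k=1}^T\big(\mathbb E[\tilde\Phi_k(u_k)]-\tilde\Phi_k(u_k^*)\big)\le r_0^{-1}\,\tilde{\mathcal O}\Big(p^{3/2}\sqrt{T(1+C)}+p(E_TCT)^{1/3}\Big).$$

*Proof.* See Appendix A.4. □

## 5. Lower Bounds and Comparisons

The next theorem applies to every randomized causal controller, even one that knows $h$ and may apply any input in $\mathbb R^p$.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $p,T\ge1$, $C\ge0$, $\epsilon_k=\epsilon\in(0,1]$, $\mathcal U=\frac12\mathbb B$, and $\tau=1$. For every controller, some instance satisfying Assumptions 2.1–2.3 and $C_T\le C$ has*

$$\mathrm{Reg}_T^d\ge c\min\Big\{E_T,\ \ p\sqrt{T(1+C)}+\min\big\{p^{2/3}(E_TCT)^{1/3},\ p^{4/5}C^{2/5}T^{3/5}\big\}\Big\}.\tag{11}$$

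*The statement also holds with $u_k$ in place of $w_k$.*

*Proof.* See Appendix A.5. □

Suppose that $E_T\ge\sqrt{T(1+C)}$. Then $(E_TCT)^{1/3}\le E_T$, so (10) and (11) agree up to logarithms for fixed $p$. For general $p$, the better of our controller and inexact gradient descent is within a factor $\tilde{\mathcal O}(\sqrt p)$ of (11). We make no optimality claim for smaller $E_T$.

We call a controller *model-free* if it ignores $\hat H_k$. We call it *model-based* if it observes the system only through the inexact gradients.

**Corollary 5.2.** *Fix $p$, $\mathcal U=\frac12\mathbb B$, and $\tau=1$. Consider the instances with $C_T\le1$ and $\epsilon_k=(k+1)^{-\theta}$, where $0\le\theta\le1/2$. Up to logarithms, the optimal worst-case regret is $T^{\min\{3/5,\,(2-\theta)/3\}}$. Every model-free controller has worst-case regret $\Omega(T^{3/5})$, and every model-based controller has worst-case regret $\Omega(T^{1-\theta})$.*

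*Proof.* See Appendix A.6. □

The gray-box controller is therefore polynomially better than both classes for $1/5<\theta<1/2$. The table lists the exponents of $T$.

| $\theta$ | $0$ | $1/5$ | $1/4$ | $2/5$ | $1/2$ |
|---|---|---|---|---|---|
| He et al. (2024), Theorem 4.2 | $3/4$ | $3/4$ | $3/4$ | $3/4$ | $3/4$ |
| Better of (1) and inexact gradient descent | $2/3$ | $2/3$ | $2/3$ | $3/5$ | $1/2$ |
| Model-based lower bound | $1$ | $4/5$ | $3/4$ | $3/5$ | $1/2$ |
| Model-free lower bound | $3/5$ | $3/5$ | $3/5$ | $3/5$ | $3/5$ |
| **Theorem 4.3 (optimal)** | $3/5$ | $3/5$ | $7/12$ | $8/15$ | $1/2$ |

## 6. Conclusion

We gave a gray-box controller whose dynamic regret depends on the cumulative model error through a cube root, and we showed that this dependence is optimal once $E_T\ge\sqrt{T(1+C)}$. For models of intermediate accuracy, combining sensitivities with measured costs is polynomially better than using either alone. Our constants are conservative, and we have not evaluated the controller numerically. Open questions include attaining (10) without a path-length budget or error bounds, closing the gap in $p$, and accounting for transient dynamics.

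## A. Appendix

### A.1. Proof of Lemma 4.1

The function $\varphi(v)=f(w+\sigma Av)$ is convex and Lipschitz on $\mathbb B$, and $\nabla\varphi(v)=\sigma A^\top\nabla f(x)$ almost everywhere. Applying the divergence theorem to $\varphi$ and to the products $\varphi v_j$ gives

$$\sigma A^\top g=p\,\mathbb E_{\mathbb S}[\varphi v],\qquad\sigma A^\top J=p\,\mathbb E_{\mathbb S}[\varphi vv^\top]-\mathbb E_{\mathbb B}[\varphi]\,I.\tag{12}$$

In particular, $A^\top J$ is symmetric. For a unit vector $e$, we have $\sigma e^\top A^\top Je=\mathbb E_{\mathbb B}[\partial_e\varphi(v)\langle e,v\rangle]$. On each chord of $\mathbb B$ parallel to $e$, the derivative $\partial_e\varphi$ is nondecreasing and $\langle e,v\rangle$ ranges over a symmetric interval. Hence this expectation is nonnegative, and $A^\top J\succeq0$. Taking the trace in (12) gives

$$\mathbb E_{\mathbb S}\varphi=\mathbb E_{\mathbb B}\varphi+\frac\sigma p\langle J,A\rangle.\tag{13}$$

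Let $D_u(v)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle\ge0$, and define $D_w$ in the same way. Then

$$\mathbb E_{\mathbb B}D_u=f(u)-\mathbb E_{\mathbb B}\varphi+\langle g,w-u\rangle+\sigma\langle J,A\rangle,\qquad\mathbb E_{\mathbb B}D_w\le\sigma\langle J,A\rangle,\tag{14}$$

where the second relation uses Jensen's inequality $f(w)\le\mathbb E_{\mathbb B}\varphi$. Moreover,

$$D_w-D_u=f(w)-f(u)+\langle\nabla f(x),u-w\rangle.$$

Therefore $|D_w-D_u|\le2$ and $\mathbb E_{\mathbb B}[v(D_w-D_u)]=J^\top(u-w)$.

Fix a unit vector $e$. If $\lambda|\langle e,v\rangle|\le1$, then $\lambda\langle e,v\rangle(D_w-D_u)\le D_w+D_u$. Otherwise, this product is at most $2\lambda$. For $0\le t<1$, the cap $\{v\in\mathbb S:\langle e,v\rangle\ge t\}$ has normalized measure at most $\exp(-pt^2/2)$ (Ball, 1997, Lemma 2.2). By radial scaling, the same bound holds in $\mathbb B$. The second event thus has probability at most $2\exp(-\ell/2)=2/(33pT)$. Taking expectations, maximizing over $e$, and using $\lambda\le\sqrt p$, we get

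$$\lambda\|J^\top(u-w)\|\le\mathbb E_{\mathbb B}D_w+\mathbb E_{\mathbb B}D_u+1/T.$$

The lemma follows from this inequality, (13), (14), and $\langle J,A\rangle\ge0$.

### A.2. Proof of Lemma 4.2

**Step 1: The potential.** For a state $(w,c,A)$ and a point $u\in\mathcal U$, let

$$\Sigma=AA^\top+\delta^2I,\qquad a=\Sigma^{-1/2}(w-c),\qquad z=\Sigma^{-1/2}(u-c).$$

With $\mu=1/(32p\ell)$ and $\nu=2^{-15}/p$, define

$$\Psi(u)=\underbrace{\sqrt{32^{-2}+\|z\|^2}}_{\psi_1}+\underbrace{\tfrac12\|a\|^2-\langle a,z\rangle}_{\psi_2}+\underbrace{\mu\ln\det(\Sigma/\delta^2)}_{\psi_3}+\underbrace{\nu\|A\|_F^2}_{\psi_4}.$$

Since $\Sigma\succeq\delta^2I$, we have $\psi_3\ge0$, and so

$$\Psi(u)\ge(1-\|a\|)\|z\|+\tfrac12\|a\|^2+\nu\|A\|_F^2.\tag{15}$$

By (5), every round starts with $\|a\|\le1/2$ and $\|A\|_F\le64\sqrt p$. In such a state, $\Psi(u)\ge\|z\|/2$, and $\Psi$ is $3/(2\delta)$-Lipschitz in $u$.

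Initially and after each reset, $a=0$, $\|z\|\le1/32$, and $\ln(1+1024/\delta^2)\le\ell$. Hence, in these states,

$$\Psi(u)\le\tfrac2{32}+0+\tfrac1{32}+\tfrac1{32}=\tfrac18\qquad\text{for all }u\in\mathcal U.$$

**Step 2: Moments of the update.** Fix a round and a point $u\in\mathcal U$, condition on the past, and drop the index $k$. Let $g$ and $J$ be as in Lemma 4.1. By (3), (6), and (12),

$$\mathbb Es=\Sigma g+\delta^2e_g,\qquad\mathbb ES=\Sigma J+\delta^2e_J.\tag{16}$$

Here $e_g=\mathbb E_{\mathbb B}[e(v)]$ and $e_J=\mathbb E_{\mathbb B}[e(v)v^\top]$, where $e(v)$ is the conditional bias of $\hat\phi$ in a ball round. Clearly $\|e_g\|\le\epsilon'$. For any matrix $X$,

$$\langle e_J,X\rangle=\mathbb E_{\mathbb B}\langle e(v),Xv\rangle\le\epsilon'\|X\|_F/\sqrt p,$$

so $\|e_J\|_F\le\epsilon'/\sqrt p$.

Introduce

$$\rho=\eta\Gamma,\qquad\zeta=\eta\delta\epsilon',\qquad N=\Sigma^{-1/2}A,\qquad b=\eta\Sigma^{-1/2}s,\qquad F=\eta\lambda\Sigma^{-1/2}S.$$

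Then $\|N\|\le1$, $\|\Sigma^{-1/2}\|\le1/\delta$, and $\beta=600\rho^2+8\zeta<1$. Since $\lambda\le\sqrt p$, (16) gives

$$\|\mathbb Eb-\eta\Sigma^{1/2}g\|\le\zeta,\qquad\|\mathbb EF-\eta\lambda\Sigma^{1/2}J\|_F\le\zeta.\tag{17}$$

In a sphere round, $b=2\rho\hat\Phi Nv$. In a ball round, $b=2\eta\delta^2\Sigma^{-1/2}\hat\phi$. In both cases, (6) gives $\|b\|\le2\rho$ and $\mathbb E[bb^\top]\preceq(4\rho^2/p)I$. Also $\mathbb E[vv^\top]\preceq I/p$, and $F=\lambda bv^\top-F_0$ with $\|F_0\|\le2\rho\lambda/p\le2\rho$. Thus, for every fixed vector $\xi$,

$$\mathbb E\|F\xi\|^2\le16\rho^2\|\xi\|^2,\qquad\mathbb E\|F^\top\xi\|^2\le16\rho^2\|\xi\|^2.\tag{18}$$

Furthermore, $\|b\|$ and $\|F\|$ are always at most $4\rho\sqrt p\le1/32$.

Let $K=NF^\top$ and $Q=K+K^\top$. The bounds (18) also hold with $K$ in place of $F$, and $\|Q\|\le1/16$. In these coordinates, (4a)–(4c) read

$$\begin{gathered}W\triangleq\Sigma^{-1/2}\Sigma^+\Sigma^{-1/2}=I-Q+FF^\top,\\ \Sigma^{-1/2}(c^+-c)=Ka,\qquad\Sigma^{-1/2}(\tilde w-c^+)=W(a-b).\end{gathered}\tag{19}$$

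**Step 3: Drift before the reset.** A superscript $+$ refers to the state $(w_{k+1},c^+,A^+)$. We bound the four terms of $\Psi^+$ in turn.

*The term $\psi_1$.* We have $W^{-1}\preceq(I-Q)^{-1}\preceq I+Q+2Q^2$. Hence

$$\begin{aligned}\|z^+\|^2&=(z-Ka)^\top W^{-1}(z-Ka)\\&\le\|z\|^2+2\langle z,K(z-a)\rangle+\|Ka\|^2-2\langle Qz,Ka\rangle+\langle Ka,QKa\rangle+2\|Q(z-Ka)\|^2\\&\le\|z\|^2+2\langle z,K(z-a)\rangle+5\|Qz\|^2+4\|Ka\|^2.\end{aligned}$$

By (18), the last two terms have total expectation at most $320\rho^2\|z\|^2+16\rho^2$. Concavity of the square root gives

$$\psi_1^+-\psi_1\le\frac{\|z^+\|^2-\|z\|^2}{2\psi_1}.$$

Since $\psi_1\ge\max\{\|z\|,1/32\}$ and $\|N\|\le1$, it follows that

$$\mathbb E\psi_1^+-\psi_1\le\|(\mathbb EF)^\top(z-a)\|+160\rho^2\|z\|+256\rho^2.$$

We have $\Sigma^{1/2}(z-a)=u-w$, so (17) yields

$$\mathbb E\psi_1^+-\psi_1\le\eta\lambda\|J^\top(u-w)\|+(\zeta+256\rho^2)(1+\|z\|).\tag{20}$$

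*The term $\psi_2$.* Note that $\psi_2=\frac12\|u-w\|_{\Sigma^{-1}}^2-\frac12\|u-c\|^2_{\Sigma^{-1}}$. The projection (4d) does not increase the $(\Sigma^+)^{-1}$-distance to $u\in\mathcal U$. Replacing $w_{k+1}$ by $\tilde w$ and using (19), we obtain

$$\begin{aligned}\psi_2^+&\le\tfrac12(a-b)^\top W(a-b)-\langle a-b,z-Ka\rangle\\&=\psi_2+\langle b,z-a\rangle+\tfrac12\|b\|^2+\langle a-b,Kb\rangle+\tfrac12\|F^\top(a-b)\|^2\\&\le\psi_2+\langle b,z-a\rangle+2\|b\|^2+\tfrac12\|K^\top a\|^2+\|F^\top a\|^2.\end{aligned}$$

By (17), (18), and $\|a\|\le1/2$,

$$\mathbb E\psi_2^+-\psi_2\le\eta\langle g,u-w\rangle+\zeta(1+\|z\|)+14\rho^2.\tag{21}$$

*The term $\psi_3$.* We use $\ln\det W\le\mathrm{tr}(W-I)=-2\langle N,F\rangle+\|F\|_F^2$. Together with (17), (18), and $\|N\|_F\le\sqrt p$, this gives

$$\mathbb E\psi_3^+-\psi_3\le\mu\big(-2\eta\lambda\langle J,A\rangle+2\sqrt p\,\zeta+16p\rho^2\big)\le-3\eta\sigma\langle J,A\rangle+\zeta+\rho^2.\tag{22}$$

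The last step holds because $2\mu\lambda\ge3\sigma$ and $\langle J,A\rangle\ge0$.

*The term $\psi_4$.* We have $A^+=A-\eta\lambda S=A-\Sigma^{1/2}F$. Since $A^\top J\succeq0$,

$$\langle A,\Sigma J\rangle=\mathrm{tr}\big((A^\top A+\delta^2I)A^\top J\big)\ge0.$$

Moreover, $\|\eta\lambda\delta^2e_J\|_F\le\zeta$. Applying (18) to the columns of $\Sigma^{1/2}$ gives $\mathbb E\|\Sigma^{1/2}F\|_F^2\le16\rho^2\,\mathrm{tr}\,\Sigma$, where $\mathrm{tr}\,\Sigma\le4097p$. Therefore

$$\mathbb E\psi_4^+-\psi_4\le\nu\big(128\sqrt p\,\zeta+16\cdot4097\,p\rho^2\big)\le\zeta+3\rho^2.\tag{23}$$

Let $R=\mathbb Ef(x)-f(u)$ be the conditional regret of the round, so that $|R|\le2$. We add (20)–(23), apply Lemma 4.1, and use $4\zeta+274\rho^2\le\beta/2$. This gives

$$\mathbb E\Psi^+(u)\le\Psi(u)-\eta R+\frac\eta T+\frac\beta2(1+\|z\|).\tag{24}$$

**Step 4: Resets.** We first show that $\|a^+\|\le1$. By (19) and $\|W-I\|\le3/32$,

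$$\|\Sigma^{-1/2}(\tilde w-w)\|=\|Ka+(W-I)(a-b)-b\|\le\tfrac18,$$

$$\|\Sigma^{-1/2}(w-c^+)\|=\|a-Ka\|\le\tfrac{33}{64}.$$

The projection does not increase the distance to $w\in\mathcal U$, and $W\succeq\frac{15}{16}I$. The triangle inequality thus gives

$$\|a^+\|\le\sqrt{\tfrac{16}{15}}\,\big(\tfrac18+\tfrac{33}{64}\big)<1.$$

Now (15) shows that either condition in (5) implies $\Psi^+(u)\ge1/8$. After any reset, the potential is at most $1/8$. So, whether or not (5) holds, the potential of the next state, averaged over the random reset, is at most $(1-\beta)\Psi^+(u)+\beta/8$.

Let $\Psi_k$ denote the potential at the start of round $k$. By (24), $\Psi_k(u)\ge\|z\|/2$, and $\eta\le1/128$,

$$\begin{aligned}\mathbb E\Psi_{k+1}(u)&\le(1-\beta)\Psi_k(u)-\eta R+2\eta\beta+\frac\eta T+\frac\beta2(1+\|z\|)+\frac\beta8\\&\le\Psi_k(u)-\eta R+\frac\eta T+\beta.\end{aligned}\tag{25}$$

**Step 5: Summation.** We apply (25) with $u=\bar u_k$. Changing the comparator from $\bar u_k$ to $\bar u_{k+1}$ increases $\Psi_{k+1}$ by at most $3\|\bar u_{k+1}-\bar u_k\|/(2\delta)$. Since $\Psi_1\le1/8$ and $\Psi_{T+1}\ge0$, taking total expectations and telescoping gives

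$$\eta\sum_{k=1}^T\big(\mathbb Ef_k(x_k)-f_k(\bar u_k)\big)\le\frac18+\frac{3P}{2\delta}+\eta+\sum_{k=1}^T\beta_k.$$

Dividing by $\eta$ proves (7).

### A.3. Proof of Theorem 4.3

In both cases, the conditional mean of $u_k$ given the past is $w_k$. By Jensen's inequality, it suffices to bound the regret of the inputs. Consider a comparator sequence with path length $P$, and let

$$\kappa=\max\{1,P/C\},\qquad Z=\Gamma\sqrt{T(1+C/\delta)}.$$

If the first entry attains the minimum in (9), the first two terms of (7) sum to at most $602\kappa Z$. Otherwise, $Z\ge\Gamma T/(128\sqrt p)\ge T$, while the left side of (7) is at most $2T$. Either way,

$$\sum_k\big(\mathbb Ef_k(x_k)-f_k(\bar u_k)\big)\le602\kappa Z+8\delta\sum_k\epsilon_k'+1.\tag{26}$$

The choice of $\delta$ ensures that

$$Z\le\Gamma\sqrt{T(1+C)}+\Gamma\sqrt{TC/\delta^*},\qquad\delta\le\max\{\delta^*,1/T\}.\tag{27}$$

*Case 1.* The signals represent $f_k=\tilde\Phi_k$, because $\|\phi_k\|\le1$ and $\Gamma^2/(p\delta^2)\ge1$. If $E_T=0$, then $\delta=1$ and (26) is the claim. Otherwise,

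$$\Gamma\sqrt{TC/\delta^*}=\delta^*E_T=(\Gamma^2E_TCT)^{1/3},\qquad E_T/T\le2.$$

By (26) and (27), the regret is at most

$$\kappa\cdot\mathcal O\big(\Gamma\sqrt{T(1+C)}+(\Gamma^2E_TCT)^{1/3}\big).$$

Smoothness has not been used.

*Case 2.* Let $r=\sigma\delta\le\tau/2$ and $\bar\Phi_k(x)=\mathbb E_{\mathbb B}\tilde\Phi_k(x+rv)$. The divergence theorem gives

$$\nabla\bar\Phi_k(x)=\frac pr\,\mathbb E_{\mathbb S}[\tilde\Phi_k(x+rv)v],$$

and $p/r=\Gamma/\delta$. Hence the signals represent $f_k=\bar\Phi_k/2$ with $\epsilon_k'=0$. Convexity and smoothness imply

$$\tilde\Phi_k\le\bar\Phi_k\le\tilde\Phi_k+r^2/2,\qquad\mathbb E[\tilde\Phi_k(u_k)\mid x_k]\le\tilde\Phi_k(x_k)+r^2/2.$$

The regret is therefore at most twice the right side of (26), plus $\sigma^2\delta^2T$. Since

$$\Gamma\sqrt{TC/\delta^*}=\sigma^2(\delta^*)^2T=(p^2\Gamma^2C^2T^3)^{1/5},$$

(27) shows that it is at most

$$\kappa\cdot\mathcal O\big(\Gamma\sqrt{T(1+C)}+(p^2\Gamma^2C^2T^3)^{1/5}\big).$$

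Finally, $\Gamma=128p^{3/2}\ell^{3/2}/\tau$. Also, $(E_TCT)^{1/3}\le C^{2/5}T^{3/5}$ holds exactly when $E_T\le C^{1/5}T^{4/5}$. This proves (10).

### A.4. Proof of Corollary 4.5

We use the convex extension of Fokkema et al. (2024) and check that it also transfers inexact gradients. Translate coordinates so that $r_0\mathbb B\subseteq\mathcal U\subseteq\mathbb B$, and note that $r_0\le1/2$. The function

$$\gamma(x)=\min\{t\ge1:x\in t\,\mathcal U\}$$

is convex and $1/r_0$-Lipschitz. Let $n(x)$ be a measurable choice of its subgradients. With $u=x/\gamma(x)\in\mathcal U$, define

$$\Lambda_k(x)=\gamma(x)\tilde\Phi_k(u)+2(\gamma(x)-1),\qquad\chi=\tilde\Phi_k(u)-\langle\nabla\tilde\Phi_k(u),u\rangle+2\in[0,4].$$

By convexity of $\tilde\Phi_k$, every $x'$ satisfies

$$\Lambda_k(x')\ge\langle\nabla\tilde\Phi_k(u),x'\rangle+\chi\gamma(x')-2,$$

with equality at $x'=x$. Thus $\nabla\tilde\Phi_k(u)+\chi n(x)$ is a subgradient of $\Lambda_k$ at $x$, with norm at most $5/r_0$. In particular, $\Lambda_k$ is convex. On $\mathcal U_{\tau/2}$, we have $\gamma\le1/r_0$ and $|\Lambda_k|\le3/r_0$. Therefore $f_k=r_0\Lambda_k/5$ is admissible and bounded by $1$ in absolute value.

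The variant applies $u_k=x_k/\gamma(x_k)$ and computes $\hat\Phi_k=f_k(x_k)$ from the measured cost. For $\hat\phi_k$, it uses $r_0/5$ times the subgradient above, with $\phi_k$ in place of both occurrences of $\nabla\tilde\Phi_k(u_k)$. This vector has norm at most $1$ and error at most $\frac{r_0}5(1+1/r_0)\epsilon_k\le\epsilon_k$. Hence (6) holds, and the Case 1 bound of Appendix A.3 applies to the functions $f_k$.

Finally, $\tilde\Phi_k(u_k)\le\Lambda_k(x_k)$, and $\Lambda_k=\tilde\Phi_k$ on $\mathcal U$. The regret is thus at most $5/r_0$ times that bound.

### A.5. Proof of Theorem 5.1

We combine Assouad's method (Tsybakov, 2009) with independent blocks, as in Besbes et al. (2015). A random offset hides the optimum, as in Wang et al. (2026).

**The instances.** Fix $\varrho\in(0,1/2]$, and let $r=\varrho/\sqrt p$. Split the horizon into

$$n=\min\{T,\ 1+\lfloor C/(2\varrho)\rfloor\}$$

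blocks, each of length at most $B=\lceil T/n\rceil\le2T/n$. Set

$$m=\min\Big\{\epsilon,\ \frac\varrho2,\ \frac p{4\pi\varrho\sqrt B}\Big\}.$$

Take a scalar output, $\Phi_k(u,y)=y$, and $\hat H_k=0$. For a disturbance $d=(\omega,\xi)$, let

$$h(u,d)=\frac m{\sqrt p}\sum_{i=1}^p\Big(\sqrt{(u_i-r\omega_i)^2+r^2}-r\Big)+\xi.$$

The vector $\omega\in\{\pm1\}^p$ is drawn uniformly and independently for each block. The offset $\xi$ is drawn independently for each round, with density $q(t)=2\cos^2(\pi t)$ on $[-\frac12,\frac12]$.

Each objective is convex, with gradient norm at most $m\le\min\{\epsilon,1/4\}$ and Hessian at most $(m/\varrho)I\preceq I$. On $\mathcal U_1$, we have $|h|\le2m+1/2\le1$. The minimizer is $r\omega\in\mathcal U$, so $C_T\le2\varrho(n-1)\le C$. All assumptions therefore hold for every realization.

**Testing one sign.** Fix a block and a coordinate $i$. Condition on the controller's internal randomness, the earlier blocks, and the other signs. Flipping $\omega_i$ changes $h$ by at most $\Delta=2m\varrho/p$ at any input.

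The function $\sqrt q$, extended by zero, is absolutely continuous, and its derivative has squared $L^2$ norm $\pi^2$. Two translates of $q$ at distance at most $\Delta$ therefore have Hellinger affinity $\int\sqrt{q_1q_2}\ge1-\pi^2\Delta^2/2$. Now integrate out the observations of the block from last to first. Their two joint laws have affinity at least

$$(1-\pi^2\Delta^2/2)^B\ge1-B\pi^2\Delta^2/2\ge7/8.$$

Their total variation distance is then at most $\sqrt{1-(7/8)^2}<1/2$.

Consequently, in each round of the block, $\omega_iw_{k,i}\le0$ with probability at least $1/4$. On this event, coordinate $i$ contributes at least $(\sqrt2-1)m\varrho/p$ to the regret, and all contributions are nonnegative. The same argument applies to $u_k$. The average regret over the instances is thus at least $m\varrho T/10$, and some fixed instance attains this value.

We have $n\ge\min\{T,(1+C/\varrho)/3\}$ and $pT\ge\varrho^2T$. So, up to an absolute constant, the worst-case regret is at least

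$$\min\Big\{\varrho E_T,\ \varrho^2T,\ p\sqrt{T(1+C/\varrho)}\Big\}\qquad\text{for every }\varrho\in(0,\tfrac12].\tag{28}$$

**Choosing the scale.** With $\varrho=1/2$ and $E_T\le T$, (28) is at least

$$\tfrac14\min\{E_T,\ p\sqrt{T(1+C)}\}.$$

For $C>0$, we can also take

$$X=\min\big\{E_T,\ (p^2E_TCT)^{1/3},\ (p^4C^2T^3)^{1/5}\big\},\qquad\varrho=\tfrac12\max\big\{X/E_T,\ \sqrt{X/T}\big\}\le\tfrac12.$$

Then $\varrho E_T\ge X/2$, $\varrho^2T\ge X/4$, and

$$\frac{p^2TC}\varrho=2\min\Big\{\frac{p^2TCE_T}X,\ \frac{p^2CT^{3/2}}{X^{1/2}}\Big\}\ge2X^2.$$

Hence (28) is at least $X/4$. The larger of the two bounds gives (11), because $\min\{E,a+b\}\le\min\{E,a\}+\min\{E,b\}$ for nonnegative numbers.

### A.6. Proof of Corollary 5.2

The upper bound is Theorem 4.3 with $C=1$ and $E_T=\mathcal O(T^{1-\theta})$. For the matching lower bound, apply Theorem 5.1 with $C=1$ and $\epsilon=(T+1)^{-\theta}$. This value is at most every $\epsilon_k$, and $1-\theta\ge(2-\theta)/3$ for $\theta\le1/2$.

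For a model-free controller, take the instance of Theorem 5.1 with $C=\epsilon=1$, and replace $\hat H_k$ by the exact sensitivity. This instance meets every error bound. The controller's behavior is unchanged, so its regret is $\Omega(T^{3/5})$.

For a model-based controller, take $\Phi_k(u,y)=y$, $\hat H_k=0$, and $h=\pm\frac\epsilon2\langle e,u\rangle$, where $e$ is a unit vector and $\epsilon=(T+1)^{-\theta}$. Both instances satisfy the assumptions, have $C_T=0$, and produce zero inexact gradients. The controller therefore acts identically on them. Its two regrets average to $\epsilon T/4=\Omega(T^{1-\theta})$.
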